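\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Four Is Enough, Three Is Not:\\ Diameter-Preserving Subgraphs of High-Dimensional Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the maximum degree of a spanning subgraph of the $d$-cube with diameter $d$ can be: for all sufficiently large $d$, the answer is $4$. This gives a sharp answer to a question of Erd\H{o}s, Hamburger, Pippert and Weakley, for which the best previous bound was $120$. Our construction has only $2^d+O(2^d/d)$ edges, and the order of the second term is optimal even without a restriction on the degrees. In the other direction we show that, for any fixed $C$, a spanning subgraph of maximum degree at most $3$ has only a vanishing proportion of its pairs of vertices within distance $d+C$ as $d\to\infty$.
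\end{abstract}

\section{Introduction}

This paper is about how much of the hypercube $Q_d$ can be removed before its diameter exceeds $d$.

Think of the vertices as processors and of the edges as wires. There are two things one might want to save: the total number of wires, and the number of sockets on each processor. A classical construction does well on the first count. It joins each vertex to one neighbor above it and one below it, where these exist, and can be arranged to use $2^d+\binom{d}{\lfloor d/2\rfloor}-2$ edges. Graham~\cite{GH} conjectured that this is best possible. Charton, Ellenberg, Wagner and Williamson~\cite{PB} disproved the conjecture by using their search method PatternBoost to save one edge when $d=6$, and they asked what happens for large $d$.

The classical construction does badly on the second count, since its top and bottom vertices have degree $d$. Erd\H{o}s, Hamburger, Pippert and Weakley~\cite{EHPW} asked whether bounded degree is possible. Nenadov, Sawhney, Sudakov and Wagner~\cite{NSSW} showed that degree $120$ suffices, which leaves the sharp form of the question.

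\begin{question}\label{que:main}
What is the least possible maximum degree of a spanning subgraph of $Q_d$ with diameter $d$?
\end{question}

We answer this for large $d$. The same graph also achieves the right order of magnitude for the number of edges in excess of $2^d$.

\begin{theorem}\label{thm:four}
For all sufficiently large $d$, the cube $Q_d$ has a spanning subgraph with diameter $d$, maximum degree at most $4$, and $2^d+O(2^d/d)$ edges.
\end{theorem}

\begin{theorem}\label{thm:three}
For every $C$ and every $\epsilon>0$, the following holds for all sufficiently large $d$. In any spanning subgraph of $Q_d$ with maximum degree at most $3$, fewer than $\epsilon4^d$ ordered pairs of vertices are at distance at most $d+C$.
\end{theorem}

So for large $d$ the answer to Question~\ref{que:main} is exactly $4$. Counting alone cannot rule out degree $3$: a ball of radius $d$ in the $3$-regular tree has about $3\cdot2^d$ vertices, which is room enough. The obstruction comes from the cube. A random walk turns out to be still correlated with its starting point at the moment when counting says it would have to have forgotten it.

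\subsection*{Related works}

\emph{The number of edges} was studied in~\cite{GH,BDD,EHPW}. By~\cite[Proposition 4.2]{NSSW}, every spanning subgraph of diameter $d$ has $2^d+\Omega(2^d/d)$ edges. Theorem~\ref{thm:four} therefore also shows that, of the two bounds compared in~\cite{PB}, the lower one has the correct order.

\emph{Sparse networks inside the cube} go back at least to the cube-connected cycles of Preparata and Vuillemin~\cite{PV}. The closest predecessor of our construction is~\cite{NSSW}, from which we take two ideas: using a code to cover a block of coordinates by cycles, and correcting other blocks while walking along such a cycle. To reach degree $4$, we let a route choose the cycle that it will use, and make the choice cost nothing.

\emph{Forward and backward martingales} for reversible Markov processes are due to Lyons and Zheng~\cite{LZ}. Naor, Peres, Schramm and Sheffield~\cite{NPSS} used them to bound the displacement of random walks in normed spaces. In our setting this technique gives an inequality that just fails to yield a contradiction, and we prove Theorem~\ref{thm:three} by excluding the case of equality.

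\section{A simple illustration: two sides that take turns}\label{sec:simple}

Why should degree $4$ be possible? Split the coordinates into two sides of size $n$. Imagine a walk that flips $n/2$ coordinates of the first side, one after another. This uses two edges at each vertex. The remaining two can point into the second side, so all $n$ coordinates of that side can be set correctly along the way. Then the sides exchange roles.

Some flips are mistakes, because our source and target already agreed in that coordinate. A mistake costs two steps, while an agreement that we leave alone costs none. If we may choose which half of the side to walk through, then we make mistakes on at most half of the agreements, and the side costs at most $n$ steps. The budget is met exactly, with nothing left over for making the choice. We will gain some room by allowing many more choices than two. First we make the ingredients of this sketch precise.

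\paragraph{Dials.} Fix a cyclic Gray code $(g_t)_{t\in\mathbb Z/2^h}$ of $\mathbb F_2^h$, so that each $\gamma_t=g_t+g_{t+1}$ is a standard basis vector. A \emph{dial} of length $2^h$ consists of an \emph{offset} $\omega\in\mathbb F_2^h$ and a sequence of coordinates $(i_t)_{t\in\mathbb Z/2^h}$, with $\gamma_s=\gamma_t$ whenever $i_s=i_t$. Put $\gamma(i_t)=\gamma_t$. The \emph{position} of a binary vector $x$ is the unique $t$ with
\[
g_t=\omega+\sum_i x_i\gamma(i),
\]
where the sum is over the distinct coordinates of the dial. Flipping $i_t$ moves a vector from position $t$ to position $t+1$, and from $t+1$ back to $t$. By changing the offset we can put $x$ in any position we like.

\paragraph{Costs.} Take two walks in $Q_n$, from $x$ to $x^*$ and from $y$ to $y^*$. Their \emph{cost} is the sum of their lengths plus the Hamming distance between $x^*$ and $y^*$. Let $S=\{i:x_i=y_i\}$, and suppose that coordinate $i$ is flipped $f_i$ times in total. The cost is $\sum_i c_i$, where $c_i$ is the least integer $\geq f_i$ that is even if $i\in S$ and odd otherwise. Thus $c_i\leq f_i+1$, and an additional flip raises $c_i$ by $0$ or $2$. We will often use the following observation.
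\begin{itemize}
\item[$(*)$] If each coordinate of a set $V$ is flipped at most once, and at most half of those in $S\cap V$ are flipped, then $V$ contributes at most $|V|$ to the cost.
\end{itemize}

\section{Degree four}

We now prove Theorem~\ref{thm:four}, assuming throughout that $d$ is large. Set aside two coordinates $z_0,z_1$, and split the others into \emph{sides} $0$ and $1$ of sizes $n_0,n_1$ differing by at most one. The restriction $v^\sigma$ of a vertex $v$ to side $\sigma$ is the \emph{state} of that side. The \emph{active} side of $v$ is $z_0+z_1\bmod2$.

\subsection*{Step 1: Divide each side into blocks}

Consider a side of size $n$, and put
\[
k=\lceil\log_2n\rceil,\qquad h=k-16,\qquad H=2^h,\qquad K=2^{k-32},\qquad q=300K.
\]
Let $L$ and $\Lambda$ be powers of two of orders $\sqrt n$ and $\sqrt n\log^2n$ respectively. Let $a$ be the least integer $\geq n/2+3\Lambda$ that is not divisible by $L$.

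A \emph{flag} is a group of seven coordinates, and its value is their sum modulo $2$. The side consists of the following disjoint blocks.
\begin{itemize}
\item The flags: one \emph{switch}, $q$ \emph{guards}, $k$ \emph{gates}, $q$ flags storing an \emph{index} $r\in\mathbb F_2^q$, and flags storing two offsets $\alpha\in\mathbb F_2^k$ and $\beta\in\mathbb F_2^h$.
\item A block $D$ of $3H$ coordinates, called $b_t$, $(t,0)$ and $(t,1)$ for $t\in\mathbb Z/H$.
\item A block $F$ of $k\Lambda$ coordinates, labeled by the pairs consisting of a standard basis vector of $\mathbb F_2^k$ and a residue modulo $\Lambda$.
\item The remaining coordinates $U$. We have $|U|\geq n-4H\geq(1-2^{-13})n$.
\end{itemize}

The index will name the set of coordinates that we walk through. The following lemma supplies enough such sets, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:menu}
There are sets $A_r\subset U$ of size $a$, for $r\in\mathbb F_2^q\setminus\{0\}$, with the following property. Whenever $S,T\subset U$ satisfy $|S|\leq0.6|U|$ and $|T|\leq2\Lambda$, some $A_r$ is disjoint from $T$ and contains at most half of $S\setminus T$.
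\end{lemma}

\subsection*{Step 2: Choose the edges}

A state is \emph{working} if its switch and all its guards equal $1$, and \emph{resting} otherwise. Each state has a dial, and \emph{offers} the two coordinates that move it forwards and backwards on that dial. It offers at most two more coordinates, as follows.

\paragraph{Working states.} The dial has length $2^k$ and offset $\alpha$. If $r\neq0$, then $i_0,\ldots,i_{a-1}$ list the set $A_r$. Every other $i_t$, and every $i_t$ when $r=0$, is the coordinate $(\gamma_t,t\bmod\Lambda)$ of $F$. Any $\Lambda$ consecutive steps of this dial use distinct coordinates.
\begin{itemize}
\item At each position divisible by $L$, the state offers one coordinate of the switch or of $\beta$. We take these $O(\log n)$ coordinates in turn, so each is offered within any $\Lambda/4$ consecutive positions.
\item At each other position strictly between $\Lambda$ and $a$, it offers two coordinates of the other side. There are more than $(n+1)/2$ such positions, and we arrange that all coordinates of the other side occur.
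\item At position $a$, it offers $z_0$ and $z_1$.
\end{itemize}

\paragraph{Resting states.} The dial of a resting state $x$ has length $H$, offset $\beta$, and coordinates $i_t=(t,x_{b_t})$. Every resting state offers $z_0$.

Let $p_1$ be a fixed coordinate of a guard of the \emph{other} side. Let $p_2,\ldots,p_8$ be the coordinates of our switch, and let $p_9,\ldots,p_{7k+8}$ be those of our gates, listed gate by gate. Let $K_\ell$ be the largest power of two that is at most $K/\ell^2$.
\begin{itemize}
\item At positions $t\equiv2\ell\pmod{K_\ell}$, the state offers $p_\ell$, except that a gate coordinate is offered only if all earlier gates equal $1$. These classes consist of even positions and are disjoint, since each $K_\ell$ is a power of two exceeding $14k+16$.
\item If all gates equal $1$, then at each odd position the state offers one coordinate of the guards, the index or $\alpha$. We take these in turn, so each is offered within any $28(2q+k)$ consecutive positions.
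\end{itemize}
A resting state is \emph{marked} if its position is divisible by $K$.

\paragraph{The graph.} A vertex offers whatever the state of its active side offers. An edge of $Q_d$ belongs to $G$ if both its ends offer its direction, with one exception: we omit the edge in direction $z_0$ when both sides are resting and unmarked. Clearly $G$ has maximum degree at most $4$.

Offers do not depend on the inactive side. So we can speak of walks between the states of the active side without specifying the other one. Moreover, an offered coordinate of the inactive side can always be flipped, and doing so does not disturb such a walk.

\subsection*{Step 3: Find routes within one side}

A \emph{tour} is a walk between states of one side during which every coordinate of the other side is offered, and which ends at a working state in position $a$. An \emph{approach} is a walk that ends at a marked resting state.

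\begin{lemma}\label{lem:tour}
Let $x,y$ be states of a side of size $n$, and suppose that $e$ guards have the same value in $x$ and $y$. There are a tour from $x$ and an approach from $y$ whose cost is at most $n-e/2$. The same holds with the approach replaced by the empty walk at $y$.
\end{lemma}

\begin{proof}
We describe both walks. For the second assertion, omit everything that is done to $y$. Let $S$ be the set of coordinates where $x$ and $y$ agree. Whenever we change a flag, we use a coordinate that neither walk has used so far, taking it outside $S$ if possible.

\emph{Leaving a working state.} If $x$ is working, we begin with an \emph{exit}. The next $\Lambda/2$ steps of its dial forwards and the next $\Lambda/2$ steps backwards use disjoint sets of coordinates. We move in a direction whose set contains no more elements of $S$ than the other. Choose the switch coordinate $p$ that we will use. During the first $\Lambda/4$ steps, adjust $\beta$ so that the resting dial would be in a position offering $p$. Within $\Lambda/4$ further steps the working state offers $p$, and we flip it. This edge is present, because the position on the resting dial depends only on $D$ and $\beta$. We do the same for $y$ if it is working.

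Let $T$ be the set of coordinates in the two candidate directions of the exits that were made, so $|T|\leq2\Lambda$. If $|S\cap U|>0.6|U|$, put $r=0$. Otherwise take $r$ from Lemma~\ref{lem:menu}, applied to $S\cap U$ and $T\cap U$.

\emph{Moving on the resting dials.} Each walk now moves along its resting dial in one direction, to be chosen below. The approach reaches a marked state within $K$ steps and stops. The tour does the following, in order:
\begin{enumerate}
\item it sets the switch to $0$;
\item it sets the gates to $1$, one after another;
\item it sets the guards to $1$ and the index to $r$, and adjusts $\alpha$;
\item it flips a switch coordinate $p'$.
\end{enumerate}
We choose $p'$ before the third task, and choose $\alpha$ so that the resulting working state is at a position in $[0,\Lambda)$ that offers $p'$. Hence the last edge is present. All earlier edges join resting states and are offered at both ends. The number of dial steps needed is at most
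\[
K+\sum_\ell K_\ell+28(2q+k)+K<2^{15}K=H/2.
\]
The tour finishes by moving forwards on the working dial to position $a$.

It remains to bound the cost, which we do block by block.

\emph{The flags.} Each flag is changed at most three times by the two walks together. If it contains $s$ elements of $S$, it contributes at most $7-s+2\max(0,s-4)$. This equals $7$ when $s=0$ and is at most $6$ otherwise. Since seven is odd, a flag with the same value in $x$ and $y$ has $s\geq1$. So the flags contribute at most their total size minus $e$.

\emph{The block $D$.} Choose the two directions on the resting dials independently and uniformly at random. For an upper bound, pretend that both walks make exactly $H/2$ steps, so that each flips any given coordinate of its dial with probability $1/2$. A coordinate belonging to at most one of the dials has expected cost at most $1$. A coordinate $(t,j)$ belonging to both has expected cost $3/2$, whether or not it lies in $S$. But in that case $b_t\in S$, and $b_t$ is never flipped, so it costs $0$. Thus for some choice of directions $D$ contributes at most $|D|$.

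\emph{The blocks $U$ and $F$.} If $r=0$, they contribute at most
\[
0.4|U|+a+|F|+2\Lambda\leq0.9n+o(n)\leq|U|.
\]
Suppose that $r\neq0$. The final part of the tour flips distinct coordinates of $A_r$. These lie outside $T$ and include at most half of $(S\cap U)\setminus T$. A single exit flips at most half of $S\cap T$. So if there is at most one exit, $(*)$ bounds the contribution by $|U|+|F|$. A second exit adds at most $\Lambda$. In that case $x$ and $y$ are both working, so $e=q\geq2\Lambda$.

Adding up the blocks gives a cost of at most $n-e/2$.
\end{proof}

\subsection*{Step 4: Join the two sides}

We show that any two vertices $u,v$ are at distance at most $d$ in $G$.

\emph{Case 1: their active sides differ.} Say side $0$ is active at $u$ and side $1$ at $v$. Then $u$ and $v$ differ in exactly one of $z_0,z_1$. Apply the second assertion of Lemma~\ref{lem:tour} to $(u^0,v^0)$ and to $(v^1,u^1)$. This gives tours from $u^0$ to some $x^*$ and from $v^1$ to some $w^*$.

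Starting at $u$, follow the first tour, and change side $1$ from $u^1$ to $w^*$ as its coordinates are offered. Both sides now offer $z_0$ and $z_1$, so we can flip the one in which $u$ and $v$ differ. Then follow the second tour backwards, changing side $0$ from $x^*$ to $v^0$ along the way. The length of this route is the sum of the two costs plus one, which is at most $n_0+n_1+1$.

In the remaining cases $u$ and $v$ have the same active side, say side $0$.

\emph{Case 2: one of $u^1,v^1$ is resting.} Say $v^1$ is. Apply the first assertion of Lemma~\ref{lem:tour} to $(u^0,v^0)$. From $v$, follow the approach and then flip $z_0$. This edge is present because both sides are resting and one is marked. We arrive at a vertex $v'$ whose active side is $1$. Join $u$ to $v'$ as in Case~1, using the tour that came with the approach. Altogether the length is at most
\[
n_0+(n_1-e/2)+2=d-e/2,
\]
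where $e$ counts the guards with the same value in $u^1$ and $v^1$.

\emph{Case 3: both $u^1$ and $v^1$ are working.} From $v$, make an exit if necessary, move along the resting dial until $p_1$ is offered, and flip it. This takes at most $2K$ steps and makes side $1$ resting. Case~2 now applies, and all guards of side $1$ but one still agree. The values of $K$ for the two sides differ by a factor of at most two, so $e\geq150K-1$. The total length is at most $2K+d-e/2<d$.

Antipodal vertices are at distance at least $d$ in any subgraph, so $G$ has diameter exactly $d$.

\subsection*{Step 5: Count the edges}

Choose a vertex uniformly at random. Its degree is at most $2$ unless one of its sides is working, is marked, has all gates equal to $1$, or is resting and offers some $p_\ell$. For a given side, the first three events have probabilities at most $2^{-q}$, $1/K$ and $2^{-k}$. The position on the resting dial is uniform and independent of the gates, so the last event has probability
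\[
O\Big(\sum_\ell 2^{-\ell/7}/K_\ell\Big)=O\Big(\frac1K\sum_\ell\ell^22^{-\ell/7}\Big)=O(1/d).
\]
Hence only $O(2^d/d)$ vertices have degree $3$ or $4$, and $G$ has at most $2^d+O(2^d/d)$ edges. This proves Theorem~\ref{thm:four}.\qed

\section{Degree three}

In this section the vertex set is $\{-1,1\}^d\subset\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. We consider a sequence of spanning subgraphs $G\subset Q_d$ of maximum degree at most $3$, with $d\to\infty$.

As $G$ is bipartite, K\H{o}nig's theorem gives a proper edge coloring with three colors. Let $s_j$ be the involution that moves a vertex along its edge of color $j$, and fixes it if there is no such edge. Start at a uniformly random vertex $X_0$, and apply each $s_j$ at the times of an independent Poisson process of rate one. The resulting walk $(X_t)$ is stationary and reversible. Its semigroup is $P_t=e^{-t\mathcal L}$, where $\mathcal Lf=\sum_j(f-f\circ s_j)$.

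Call a word in $s_1,s_2,s_3$ \emph{reduced} if no two consecutive letters are equal. Let $\ell(t)$ be the length of the word applied up to time $t$, after cancellation. When positive, it increases at rate $2$ and decreases at rate $1$. So
\begin{equation}\label{eq:speed}
\E|\ell(t)-t|=o(t)\quad\text{as }t\to\infty,\qquad\text{and}\qquad |X_t-X_0|^2\leq4\ell(t).
\end{equation}
The law of $\ell(t)$ does not depend on $G$. Given $\ell(t)$, the reduced word is uniformly distributed, by the symmetry of the $3$-regular tree.

\begin{proposition}\label{prop:memory}
For any sequence $\eta_d\to0$, we have $\Prob(\ip{X_0}{X_d}\leq\eta_dd)\to0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose that along some sequence of graphs, at least $\epsilon4^d$ pairs $(x,y)$ are within distance $d+C$. By Chebyshev's inequality, only $o(4^d)$ pairs have $\ip xy>d^{2/3}$. At most $3\cdot2^{-C'}4^d$ pairs are within distance $d-C'$, and we fix $C'$ so that this is less than $\epsilon4^d/2$. So for some $\ell$ between $d-C'$ and $d+C$, there are $\Omega(4^d)$ pairs at distance exactly $\ell$ with $\ip xy\leq d^{2/3}$.

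A shortest path spells a reduced word, and there are $3\cdot2^{\ell-1}=O(2^d)$ reduced words of length $\ell$. Therefore a uniform reduced word $w$ of length $\ell$, independent of $X_0$, satisfies $\ip{X_0}{wX_0}\leq d^{2/3}$ with probability bounded away from zero. We can couple $w$ with the reduced word of the walk at time $d$ so that one is a prefix of the other. By~\eqref{eq:speed}, the vertices $wX_0$ and $X_d$ then differ in $o(d)$ coordinates with high probability. This contradicts Proposition~\ref{prop:memory}.
\end{proof}

We now prove the proposition. Let $\mathcal G$ be the event $\ip{X_0}{X_d}\leq\eta_dd$. For random quantities, the symbols $o(\cdot)$ and $O(\cdot)$ are meant in probability.

\subsection*{Step 1: Find a time scale with little drift}

Let $\chi(x)=x$ and $b_t=\chi-P_t\chi$. For a vector-valued function $f$, write $\|f\|^2=\E|f(X_0)|^2$. For every $t>0$ we have
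\begin{equation}\label{eq:scales}
\sum_{j\in\mathbb Z}\frac{\|b_{2^jt}\|^2}{2^jt}\leq4\,\E\ip{X_0}{\mathcal L\chi(X_0)}\leq24.
\end{equation}
The first inequality follows by expanding $\chi$ in eigenfunctions of $\mathcal L$, since for $u>0$
\[
\sum_{j}\frac{(1-e^{-2^ju})^2}{2^ju}\leq\sum_j\min\Big(2^ju,\frac1{2^ju}\Big)\leq4.
\]
The second holds because $\ip{x}{x-s_jx}\leq2$.

By~\eqref{eq:scales} we can choose $\tau\in[d^{1/3},d^{2/3}]$, with $d/\tau$ a power of two, such that $b=b_\tau$ satisfies $\|b\|^2=o(\tau)$. The walk makes at most $3\tau$ jumps on average in time $\tau$, so the $\ell^1$ norm of $b(x)$ satisfies $|b(x)|_1\leq6\tau$ for every $x$.

\subsection*{Step 2: Run the walk in both directions}

For multiples $s\leq t$ of $\tau$ in $[0,d]$, put
\[
M_{s,t}=\sum_u\big(X_{u+\tau}-X_u+b(X_u)\big),\qquad
M'_{s,t}=\sum_u\big(X_u-X_{u+\tau}+b(X_{u+\tau})\big),
\]
where $u=s,s+\tau,\ldots,t-\tau$. The summands $m_u$ of $M$ are martingale differences. By reversibility, those of $M'$ are martingale differences in reversed time. Telescoping gives
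\begin{equation}\label{eq:LZ}
M_{s,t}-M'_{s,t}=2(X_t-X_s)+b(X_s)-b(X_t).
\end{equation}
Also $\E|m_u|^2\leq\E|X_\tau-X_0|^2\leq12\tau$, so $\E|M_{s,t}|^2\leq12(t-s)$.

We need two finer estimates. First, $\E|m_u|_1^2=O(\tau^2)$. If $V_u$ has bounded entries and depends only on the walk up to time $u$, then $\sum_u\ip{V_u}{m_u}$ has mean zero and variance $O(\tau d)$. Hence
\begin{equation}\label{eq:orth}
\sum_u\ip{V_u}{m_u}=o(d).
\end{equation}
Second, $\sum_u|b(X_u)|^2=o(d)$ by the choice of $\tau$. Together with~\eqref{eq:speed} and the triangle inequality, this gives
\begin{equation}\label{eq:qv}
\sum_u|m_u|^2\leq4(t-s)+o(d).
\end{equation}

Let $\psi(v)=v^2/2$ for $|v|\leq4$ and $\psi(v)=4|v|-8$ otherwise. This function is convex, its derivative is $1$-Lipschitz and bounded by $4$, and $(\psi')^2\leq2\psi$. For a vector $v$, put $\Psi(v)=\sum_i\psi(v_i)$ and apply $\psi'$ entrywise. Then
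\[
\Psi(v+m)\leq\Psi(v)+\ip{\psi'(v)}m+|m|^2/2.
\]
Summing this along the martingale and using~\eqref{eq:orth} and~\eqref{eq:qv}, we get
\begin{equation}\label{eq:growth}
\Psi(M_{0,t})-\Psi(M_{0,s})\leq2(t-s)+o(d).
\end{equation}

\subsection*{Step 3: Forgetting the start forces equality}

Write $M=M_{0,d}$ and $M'=M'_{0,d}$. By~\eqref{eq:orth}, \eqref{eq:growth} and their time reversals,
\[
\ip M{X_0}=o(d),\qquad\ip{M'}{X_d}=o(d),\qquad\Psi(M)+\Psi(M')\leq4d+o(d).
\]
Take the inner product of~\eqref{eq:LZ} with $X_d-X_0$. On $\mathcal G$ this gives
\[
\ip M{X_d}+\ip{M'}{X_0}=2|X_d-X_0|^2+o(d)\geq4d-o(d),
\]
and consequently
\[
\big(\Psi(M)-2\ip M{X_d}+2d\big)+\big(\Psi(M')-2\ip{M'}{X_0}+2d\big)\leq o(d).
\]
For $\sigma=\pm1$ and all real $v$, we have
\[
\psi(v)-2\sigma v+2\geq\min\big(\tfrac12(v-2\sigma)^2,\tfrac13|v-2\sigma|\big).
\]
So both brackets are nonnegative, and on $\mathcal G$ we obtain
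\begin{equation}\label{eq:rigid}
|M-2X_d|_1=o(d).
\end{equation}
In particular $\Psi(M)=2d+o(d)$. Apply~\eqref{eq:growth} to $[0,t]$ and to $[t,d]$, where $t=d/2^j$ with $j$ fixed. It follows that on $\mathcal G$
\begin{equation}\label{eq:linear}
\Psi(M_{0,t})=2t+o(d).
\end{equation}

\subsection*{Step 4: Rule out equality}

Equation~\eqref{eq:rigid} says that on $\mathcal G$ we can recover $M_{0,t}$ by watching only the walk \emph{after} time $t$. We show that this is unlikely to work at many scales at once.

Fix an integer $J$, and let $t$ range over $d,d/2,\ldots,d/2^{J-1}$. For large $d$, all these times and their halves are multiples of $\tau$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(X_u)_{t\leq u\leq d}$. Define the $\mathcal F_t$-measurable vector
\[
Y_t=\psi'(2X_d-M_{t,d}),
\]
but replace it by $0$ if its squared norm exceeds $5t$.

On $\mathcal G$, the vector $\psi'(2X_d-M_{t,d})$ differs from $\psi'(M_{0,t})$ by $o(d)$ in $\ell^1$, by~\eqref{eq:rigid}. Their entries are bounded, so they differ by $o(\sqrt d)$ in Euclidean norm. Since $|\psi'(M_{0,t})|^2\leq4t+o(d)$ by~\eqref{eq:linear}, the probability that $\mathcal G$ holds and the replacement occurs tends to zero. As $|M_{t/2,t}|=O(\sqrt d)$, convexity and~\eqref{eq:linear} now give, on $\mathcal G$,
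\[
\ip{M_{t/2,t}}{Y_t}\geq\Psi(M_{0,t})-\Psi(M_{0,t/2})-o(d)=t-o(d).
\]
Thus the random variable
\[
Z=\sum_t\frac1t\ip{M_{t/2,t}}{Y_t}
\]
is at least $J-o(1)$ on $\mathcal G$.

On the other hand, $Z$ has a small second moment. Let $N_t=\E[M_{t/2,t}\mid\mathcal F_t]$, and write $Z=\sum_t(\xi_t+\zeta_t)$, where
\[
\xi_t=\frac1t\ip{M_{t/2,t}-N_t}{Y_t},\qquad\zeta_t=\frac1t\ip{N_t}{Y_t}.
\]
The variable $\xi_t$ is $\mathcal F_{t/2}$-measurable and has conditional mean zero given $\mathcal F_t$. Hence the $\xi_t$ are orthogonal. Each satisfies $\E\xi_t^2\leq(5/t)\E|M_{t/2,t}|^2\leq30$.

Next, $\E[M'_{t/2,t}\mid\mathcal F_t]=0$, and reversibility gives $\E[X_t-X_{t/2}\mid\mathcal F_t]=b_{t/2}(X_t)$. So~\eqref{eq:LZ} implies $\E|N_t|^2\leq8\|b_{t/2}\|^2+8\|b\|^2$. By~\eqref{eq:scales},
\[
\sum_t\E\zeta_t^2\leq\sum_t\frac5t\,\E|N_t|^2\leq480+o(1).
\]
Using Cauchy--Schwarz for the $\zeta_t$, we get $\E Z^2\leq60J+960J+o(1)$. Therefore
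\[
\limsup_{d\to\infty}\Prob(\mathcal G)\leq\limsup_{d\to\infty}\Prob(Z\geq J/2)\leq\frac{4080}{J}.
\]
Since $J$ was arbitrary, Proposition~\ref{prop:memory} follows.\qed

\section{Concluding remarks}

Both theorems concern large $d$. We have not optimized the construction, and the dimensions it needs are far beyond the reach of a computer search. Question~\ref{que:main} in small dimensions may be a good target for methods such as PatternBoost.

Theorem~\ref{thm:three} shows that the least diameter of a spanning subgraph of maximum degree $3$ exceeds $d$ by an amount tending to infinity. The proof does not give a linear gap. It would be interesting to know whether this least diameter is $(1+o(1))d$.

\appendix

\section{A proof of Lemma~\ref{lem:menu}}\label{app}

\begin{proof}
Choose the sets $A_r$ independently and uniformly among the $a$-element subsets of $U$. Fix $S$ and $T$, and put $s=|S\setminus T|$ and $m=|U\setminus(S\cup T)|$. Then $m\geq n/3$. Writing $a-\lfloor s/2\rfloor=m/2+y$, we have $0\leq y\leq2H+O(\Lambda)\leq3H$. Since $H^2=2^kK\leq2nK$, it follows that $4y^2/m\leq216K$.

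The binary entropy of $p$ is at least $4p(1-p)$. The standard entropy bound for binomial coefficients therefore shows that the number of $a$-element subsets of $U\setminus T$ with exactly $\lfloor s/2\rfloor$ elements in $S$ is
\[
\binom{s}{\lfloor s/2\rfloor}\binom{m}{m/2+y}\geq\frac{2^{s}}{s+1}\cdot\frac{2^{m-4y^2/m}}{m+1}\geq2^{|U|-217K}.
\]
In the last step we used $s+m=|U|-|T|$ and $|T|+\log n=o(K)$.

So each $A_r$ works for $(S,T)$ with probability at least $2^{-217K}$. The probability that all $2^{300K}-1$ of them fail is at most $\exp(-2^{82K})<4^{-n}$. There are at most $4^n$ pairs $(S,T)$, so some choice of the sets $A_r$ works for all of them.
\end{proof}

\end{document}
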